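\documentclass[a4paper,11pt]{amsart}

\usepackage{a4wide}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\cld}{\mathcal{D}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lmma}[thm]{Lemma}
\newtheorem{ppsn}[thm]{Proposition}
\newtheorem{theoremA}{Theorem}
\theoremstyle{remark}
\newtheorem{rmrk}[thm]{Remark}

\begin{document}
\title[Adding nodes can prevent learning a dataset.]
{Adding nodes can prevent a two-layered tanh network from learning a dataset via gradient flow.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a two-layered tanh network with $m$ nodes, no biases and fixed output weights $\pm1/\sqrt m$, whose Gaussian input weights are trained by gradient flow on the quadratic loss. For a bounded dataset with a positive definite limiting Gramian matrix, the probability of converging to zero loss is known to tend to one as $m\to\infty$. We prove a converse: every sequence of probabilities, indexed by $m\geq4$ and tending to one, is uniformly approximated by the success probabilities of such datasets. In particular, training can fail with high probability on any prescribed finite set of widths $m\geq 4$ and succeed with high probability at all other widths $m\geq2$. Two data points suffice for a single extra node to turn probable success into probable failure.
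\end{abstract}

\maketitle

\section{Introduction}

Neural networks are trained by local search on a non-convex loss, and yet they usually fit their training data. The accepted explanation is over-parametrization: additional nodes are supposed to make the optimization problem easier. This explanation rests on a premise which is simple to state: {\it if a network learns a dataset, does a wider network learn it as well?}

The theory has so far concentrated on very wide networks. Let $n$ be the number of training examples and $\lambda_0$ the least eigenvalue of their limiting Gramian matrix. Ignoring logarithms and the confidence level, Du et al.~\cite{Du} showed that order $n^6/\lambda_0^4$ ReLU nodes are enough for gradient descent to reach zero loss, and Song and Yang~\cite{SY} lowered this to $n^4/\lambda_0^4$. For smooth activation functions, bounds of order $n^2/\lambda_0^2$ were given by Oymak and Soltanolkotabi~\cite{OS2} and by Das and Golikov~\cite{DG}. Subquadratic bounds are available under further assumptions on the data and the initialization~\cite{Song,PC}.

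Das and Golikov call such a bound a threshold. They stress that theirs needs no additional assumptions on the data, and point out that in practice training succeeds with far fewer nodes than theory requires. One would then like to attach to each dataset its true threshold, the number of nodes at which training begins to succeed and beyond which it keeps succeeding.

We prove that such a threshold need not exist. We work in the model of \cite{DG} (gradient flow on the input weights, fixed output weights, no biases) with the activation function $\tanh$, and determine, up to an arbitrarily small uniform error, all the ways in which the probability of success can depend on the width $m\geq4$ when $\lambda_0>0$. The only constraint is the known one: this probability tends to one. For example, there is a dataset which two nodes learn almost surely, on which training fails with probability at least $0.99$ when $m$ is a prime between $5$ and $10^9$, and succeeds with probability at least $0.99$ for every other $m\geq2$.

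\section{The success probability and statement of the main result}

\subsection{Our set-up}\label{Subsection: setup}
Throughout, $\sigma=\tanh$. It is bounded together with its first two derivatives, so it satisfies the hypotheses of \cite{DG}. For a dataset $\cld=\{(x_i,y_i)\}_{i=1}^n\subset\IR^d\times\IR$, the network of width $m$ and its loss are
\[
f(W,x):=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(w_r^Tx),\qquad
L(W):=\frac12\sum_{i=1}^n\big(y_i-f(W,x_i)\big)^2 .
\]
We draw $a_r\sim\text{unif}\{-1,1\}$ and $w_r(0)\sim N(0,\mathbb I_d)$ independently. The $a_r$ stay fixed, and $W=(w_1,\dots,w_m)$ follows continuous-time gradient descent, that is, the gradient flow $\dot W=-\nabla L(W)$. The flow exists for all $t\geq0$, because $L$ does not increase and $\sigma'$ is bounded. The {\it success probability} at width $m$ is
\[
P_m(\cld):=\IP\Big[\lim_{t\to\infty}L(W(t))=0\Big].
\]
Thus a failure cannot be cured by training for longer.

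\subsection*{Assumptions on the dataset}
We call $\cld$ {\it admissible} if $\|x_i\|\leq1$ and $|y_i|\leq1$ for all $i$, and the least eigenvalue $\lambda_0$ of the matrix
\[
H^\infty_{pq}:=\IE_{z\sim N(0,\mathbb I_d)}\big[\sigma'(z^Tx_p)\sigma'(z^Tx_q)\big]\,x_p^Tx_q
\]
is positive. The last condition forces the inputs to be distinct. It has to be assumed, since it fails for a pair of inputs $x,-x$. Our result is the following.

\renewcommand{\thetheoremA}{\ref{Theorem: main}}
\begin{theoremA}
Consider the tanh network and the gradient flow of Subsection \ref{Subsection: setup}, and let $0<\delta<1$.
\begin{itemize}
\item[(a)] For every admissible dataset $\cld$ we have $P_m(\cld)\to1$ as $m\to\infty$.
\item[(b)] Conversely, let $(p_m)_{m\geq4}$ be any sequence in $[0,1]$ with $p_m\to1$. There is an admissible dataset $\cld$ such that
\[
|P_m(\cld)-p_m|\leq\delta\qquad\text{for all }m\geq4 .
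\]
Moreover $P_2(\cld)=P_3(\cld)=1$, and $\inf_WL(W)=0$ at every width $m\geq2$.
\item[(c)] For any integers $4\leq N<M$ there is an admissible dataset $\cld$ with $n=2$ and $d=1$ such that
\[
P_m(\cld)\geq1-\delta\quad(4\leq m\leq N),\qquad P_m(\cld)\leq\delta\quad(N<m\leq M),
\]
although weights with zero loss exist at every width $m>N$.
\end{itemize}
\end{theoremA}

Part (a) is known \cite{OS2,DG}, and the new results are (b) and (c). Together, (a) and (b) say that the uniform closure of the set of sequences $(P_m(\cld))_{m\geq4}$, over admissible $\cld$, is exactly the set of sequences in $[0,1]$ which tend to one.

\subsection{How this differs from the available results}
If only the output layer is trained, the problem is linear regression on random features. An extra node can only enlarge the span of the features, so the success probability is monotone in $m$. Much of the evidence for trained input layers points the same way. Safran and Shamir proved in several settings that wider networks are likely to start in a good basin \cite{SS1}, and observed experimentally that extra nodes suppress spurious local minima \cite{SS2}.

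The negative results closest to ours are of three kinds. First, sub-optimal local minima exist in arbitrarily wide smooth networks \cite{DLS}. They can be produced by duplicating a node \cite{FA}, and for sigmoidal networks they can lie at infinity \cite{SB}. These are statements about the landscape, and they do not compare the chances of reaching a bad minimum at different widths. Second, ReLU networks with small initialization can converge to spurious stationary points however wide they are \cite{BF}, which shows that width need not help. Third, Xu and Du \cite{XD} proved that over-parametrization slows down the learning of a single ReLU neuron, but there the loss still tends to zero. We know of no earlier result in which widening, under the standard initialization, turns convergence with high probability into non-convergence with high probability.

The mechanism behind (b) is arithmetic. A saturated node contributes exactly $\pm1/\sqrt m$ to the output. For two inputs on a ray, with suitable responses close to $1/\sqrt N$, the flow can get stuck only if $\sqrt{m/N}$ is almost an integer. Among moderate widths this leaves $m=N,4N,9N,\dots$. Failure is rare even at these widths, but we show that it is far more likely at $m=N$ than at any other $m\geq2$. Orthogonal copies of the dataset then amplify the failure at this one width. The use of orthogonal copies is due to Auer, Herbster and Warmuth \cite{AHW}, and it was applied to random initialization in \cite{SS1}.

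The next section records two tools. The dynamics is analysed in Section \ref{Section: dynamics}, which ends with the proof of Theorem \ref{Theorem: main}.

\section{Preliminaries}

\subsection{Direct sums of datasets}
Since $\sigma$ is odd, $a_r\sigma(w_r^Tx)=\sigma(a_rw_r^Tx)$. The substitution $w_r\mapsto a_rw_r$ is an isometry which preserves the Gaussian law. Hence we may, and do, take all $a_r=1$.

Given datasets $\cld_k$ in $\IR^{d_k}$, their direct sum $\bigoplus_k\cld_k$ is obtained by placing the inputs of $\cld_k$ in the $k$-th summand of $\bigoplus_k\IR^{d_k}$ and keeping the responses.

\begin{lmma}\label{Lemma: sum}
A finite direct sum of admissible datasets is admissible, and $P_m(\bigoplus_k\cld_k)=\prod_kP_m(\cld_k)$ for every $m$.
\end{lmma}
\begin{proof}
Inputs from different summands are orthogonal, so $H^\infty$ is block diagonal with positive definite blocks. The loss is the sum of the losses of the $\cld_k$, and these depend on disjoint sets of weights with independent initial values. The flow therefore splits into independent flows.
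\end{proof}

\subsection{Failure probability of wide networks}
We need the usual convergence theorem with an exponential tail which is uniform in the responses. A proof, by the path length argument of \cite{OS1,OS2}, is in Section \ref{Appendix}.

\begin{lmma}\label{Lemma: wide}
For an admissible dataset $\cld$ we have $1-P_m(\cld)\leq Ce^{-cm}$ for all $m$, where $c,C>0$ depend only on the inputs $x_1,\dots,x_n$.
\end{lmma}

\section{Dynamics of the gradient flow on two data points and related results}\label{Section: dynamics}

Let $d=1$, $x_1=\varepsilon/2$ and $x_2=\varepsilon$, where $0<\varepsilon\leq1$, and let $y=(y_1,y_2)\in[-1,1]^2$. The functions $\sigma'(\varepsilon z/2)$ and $\sigma'(\varepsilon z)$ are linearly independent, so this dataset is admissible. Put
\[
v_r:=\varepsilon w_r,\qquad \gamma(v):=\big(\sigma(v/2),\sigma(v)\big),\qquad Y:=\sqrt m\,y,\qquad e:=Y-\sum_{r=1}^m\gamma(v_r).
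\]
Then $L=\|e\|^2/(2m)$, and after a linear change of time the flow reads
\begin{equation}\label{Equation: flow}
\dot v_r=X_t(v_r),\qquad X_t(v):=\langle e(t),\gamma'(v)\rangle .
\end{equation}
We say that a trajectory {\it fails} if $e(t)\not\to0$. Almost surely the initial values are distinct. All nodes solve the same scalar equation, so they never meet, and we label them so that $v_1>v_2>\dots>v_m$ at all times.

The residual satisfies $\dot e=-He$, where $H=\sum_r\gamma'(v_r)\gamma'(v_r)^T$ has positive bounded entries. Let
\[
Q:=\{e\in\IR^2:\ e_1>0>e_2\}.
\]
In $Q$ we have $\frac d{dt}|e_i|\geq-H_{ii}|e_i|$ for $i=1,2$. So $Q$ is forward invariant, and likewise $-Q$.

It is convenient to measure distances between nodes in the coordinate $\zeta(v):=v+\sinh v$. Since $\zeta'=1/\gamma_1'$,
\begin{equation}\label{Equation: zeta}
\frac{d}{dt}\zeta(v_r)=e_1+e_2R(v_r),\qquad R(v):=\frac{\gamma_2'(v)}{\gamma_1'(v)}=\frac{1+\cosh v}{\cosh^2v}.
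\end{equation}
The function $R$ is even and decreases strictly from $2$ to $0$ on $[0,\infty)$. For $p<q$ define the gap $G_{p,q}:=\zeta(v_p)-\zeta(v_q)>0$. While $e\in Q$,
\begin{equation}\label{Equation: gap}
\dot G_{p,q}=|e_2|\big(R(v_q)-R(v_p)\big),\quad\text{and this has the sign of }v_p+v_q .
\end{equation}
Define $\varphi$ by $\varphi(\zeta(v))=-R(v)$. Differentiation gives
\begin{equation}\label{Equation: phi}
\varphi'(\zeta(v))=\sigma(v/2)\,\frac{2+\cosh v}{\cosh^3v}\leq3\,\sigma(v/2)_+,\qquad \varphi'(0)=0,\qquad\varphi''(0)=\frac34 .
\end{equation}
Finally, if $s=\sigma(v/2)$ then $\sigma(v)=2s/(1+s^2)$. Hence
\[
\psi(v):=2\sigma(v/2)-\sigma(v)=s^2\sigma(v)
\]
is odd and increasing with range $(-1,1)$, it satisfies $\psi(v)\leq\sigma(v/2)_+$, and
\begin{equation}\label{Equation: psi}
2e_1-e_2=2Y_1-Y_2-\sum_{r=1}^m\psi(v_r).
\end{equation}

We first describe all the ways in which a trajectory can fail. The statement is deterministic and includes limits at infinity.

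\begin{thm}\label{Theorem: limits}
Let $m\geq2$ and $|Y_1|,|Y_2|\leq m-1$, and consider a failing trajectory of \eqref{Equation: flow} with distinct initial values. Then $e(t)$ eventually lies in $Q$ or in $-Q$, and the latter is impossible if $Y_1\geq Y_2$. If it lies in $Q$, then $e(t)$ has a limit $e^*\neq0$ and one of the following holds.
\begin{itemize}
\item[(A)] Every node tends to $\pm\infty$, and $Y_1=\#\{r:v_r\to+\infty\}-\#\{r:v_r\to-\infty\}$.
\item[(B)] We have $e^*\in Q$ and $\langle e^*,\gamma'(b)\rangle=0$ for some $b\geq0$. For some $0\leq j<m$, the nodes $v_1,\dots,v_j$ tend to $+\infty$ and all others tend to $-b$, except that $v_{j+1}$ may tend to $b>0$. Thus
\begin{equation}\label{Equation: limit}
Y-e^*=j(1,1)-k\gamma(b),
\end{equation}
where $k=m-j-2$ in the exceptional case and $k=m-j$ otherwise. In both cases $k\geq0$.
\end{itemize}
\end{thm}

\begin{proof}
We have $\frac d{dt}\frac12\|e\|^2=-\sum_r\dot v_r^2$. So $\|e\|$ decreases to some $\rho>0$, and each $\dot v_r$ is square integrable. As $\ddot v_r$ is bounded, $\dot v_r\to0$.

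Suppose that $e$ never enters $Q\cup(-Q)$. Being continuous and non-zero, it stays in one of the closed quadrants $\{e_1,e_2\geq0\}$ and $\{e_1,e_2\leq0\}$. In the first, $\dot v_r\geq\rho\min_i\gamma_i'(v_r)>0$. Then all nodes tend to $+\infty$, and $e\to Y-m(1,1)$, which has negative coordinates. This is a contradiction, and the second quadrant is excluded by symmetry.

Suppose now that $e$ enters $Q$. Take a sequence of times tending to infinity along which $v$ converges in $[-\infty,\infty]^m$, and let $\bar e$ be the corresponding limit of $e$. Every finite limit $u$ of a node satisfies $\bar e_1+\bar e_2R(u)=0$, so all finite limits have the same absolute value $b$. Therefore $\bar e=Y-j'(1,1)-k'\gamma(b)$ with integers $|j'|,|k'|\leq m$, where $k'=0$ if there is no finite limit. For $k'\neq0$, the condition $\|\bar e\|^2=\rho^2$ is a rational equation in $\sigma(b/2)$. It is not an identity, because the curve $\gamma$ contains the three collinear points $0,\pm\gamma(1)$ and so does not lie on a circle. Hence there are finitely many possibilities for $\bar e$. The set of limit points of $e(t)$ is connected, so $e(t)$ converges to some $e^*\neq 0$ in the closure of $Q$. The function $\langle e^*,\gamma'(\cdot)\rangle$ has at most two zeros, so by connectedness again each node converges to one of them or to $\pm\infty$.

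If $e_1^*=0$ there are no such zeros, and we obtain (A). Let $e_1^*>0$. By \eqref{Equation: zeta}, $X_t(v)>0$ when $t$ and $|v|$ are large, so no node tends to $-\infty$. Not all nodes tend to $+\infty$, since that would give $e_1^*=Y_1-m<0$. So a zero $b\geq0$ exists, and $e_2^*<0$. If $b>0$, two nodes cannot both tend to $b$, because by \eqref{Equation: gap} their gap would eventually increase. This proves \eqref{Equation: limit} with $k\geq-1$. If $k=-1$, then $j=m-1$ and $Y_1>m-1$, contrary to the hypothesis. We obtain (B).

In both (A) and (B) we have $Y_1-Y_2\geq e_1^*-e_2^*>0$. If $e$ enters $-Q$, we apply this to the trajectory $-v$ with target $-Y$ and find $Y_1<Y_2$.
\end{proof}

\subsection{A dataset which singles out one width}\label{Subsection: one width}
Fix an integer $N\geq4$. For small $\eta>0$ let $\cld_{N,\eta}$ be the two-point dataset with
\[
\varepsilon=1,\qquad y=\frac1{\sqrt N}(1-\eta,\,1-3\eta),
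\]
and let $F_\eta(m):=1-P_m(\cld_{N,\eta})$. At width $m$ the target is $Y=\mu(1-\eta,1-3\eta)$, where $\mu:=\sqrt{m/N}$. For $m\geq2$ we have $\mu\leq m/2\leq m-1$, so Theorem \ref{Theorem: limits} applies, and the residual of a failing trajectory enters $Q$. In this subsection $\eta$ is always sufficiently small in terms of $N$.

\begin{lmma}\label{Lemma: squares}
Let $2\leq m\leq1/(30\eta)$, and suppose that a trajectory with distinct initial values fails. Then $m=J^2N$ for an integer $J\geq1$, and case \textup{(B)} holds with $j=J$ and $\sigma(b/2)\leq4\eta$.
\end{lmma}

\begin{proof}
In case (B) put $s=\sigma(b/2)$, and note that $\sigma(b)-s\geq s(1-s)$. Subtracting the two coordinates of \eqref{Equation: limit} gives
\begin{equation}\label{Equation: difference}
2\eta\mu=e_1^*-e_2^*+k(\sigma(b)-s)\geq e_1^*+ks(1-s),
\end{equation}
while the first coordinate is $Y_1=j-ks+e_1^*=(j-k)+k(1-s)+e_1^*$. This leaves two alternatives.
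\begin{itemize}
\item[(i)] Case (A) holds, or case (B) holds with $s>1/2$. Then $J\leq Y_1\leq J+6\eta\mu$ for an integer $J$.
\item[(ii)] Case (B) holds with $s\leq1/2$. Then $ks\leq4\eta\mu$, and $|Y_1-J|\leq4\eta\mu$ for $J=j$.
\end{itemize}
Since $Y_1=\mu-\eta\mu$, both alternatives give $|\mu-J|\leq7\eta\mu$. So $J\geq1$ and
\[
|m-J^2N|=N|\mu-J|(\mu+J)\leq21\eta m<1 .
\]
Thus $m=J^2N$ and $\mu=J$. Now $Y_1<J$, which excludes (i). Finally $k\geq m-J-2\geq J$, because $m\geq4J^2$, and (ii) gives $s\leq4\eta$.
\end{proof}

At the remaining widths, failure requires a coincidence among the initial weights.

\begin{ppsn}\label{Proposition: upper}
As $\eta\to0$ we have $F_\eta(N)\to0$ and
\[
\sup_{m\geq2,\ m\neq N}F_\eta(m)\leq\eta^{2N-2-o(1)} .
\]
Moreover $F_\eta(2)=F_\eta(3)=0$ for small $\eta$.
\end{ppsn}

\begin{proof}
For $m>1/(30\eta)$, Lemma \ref{Lemma: wide} gives $F_\eta(m)\leq Ce^{-c/(30\eta)}$ with absolute constants. For $2\leq m\leq1/(30\eta)$, Lemma \ref{Lemma: squares} gives $F_\eta(m)=0$ unless $m=J^2N$. So let $m=J^2N\leq1/(30\eta)$, consider a failing trajectory, and put
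\[
t_0:=\inf\{t\geq 0:e(t)\in Q\},\qquad \ell:=\lfloor m/2\rfloor-J,\qquad p:=J+1,\qquad q:=p+\ell .
\]
From $N\geq4$ one checks that $\ell\geq m/5$, and that $\ell\geq2N-2$ if $J\geq2$.

{\it Step 1: $G_{p,q}(t_0)\leq40\eta$.} Suppose that $\dot G_{p,q}<0$ at some time $t>t_0$. By \eqref{Equation: gap}, $v_q<0$ and $|v_p|<|v_q|$. The $\ell$ nodes $v_p,\dots,v_{q-1}$ are then at most $|v_q|$, and the $\lceil m/2\rceil$ nodes $v_q,\dots,v_m$ are at most $-|v_q|$. Since $e_2<0$,
\[
J(1-3\eta)=Y_2<\sum_r\sigma(v_r)\leq J-\big(\lceil m/2\rceil-\ell\big)\sigma(|v_q|)\leq J-J\sigma(|v_q|).
\]
Hence $\sigma(|v_q|)<3\eta$ and $G_{p,q}\leq2\zeta(|v_q|)\leq40\eta$. So after time $t_0$ the gap cannot decrease while it exceeds $40\eta$. By Lemma \ref{Lemma: squares} its limit is at most $2\zeta(b)\leq40\eta$, and the claim follows.

{\it Step 2: the gap contracts little before $t_0$.} Put $K:=2\sqrt{N\ln(1/\eta)}$ and assume that $|v_r(0)|\leq K$ for all $r$. We show that
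\begin{equation}\label{Equation: cluster}
v_p(0)-v_q(0)\leq h:=40\eta\exp(8K)=\eta^{1-o(1)} .
\end{equation}
Since $\zeta'\geq1$, this is immediate if $t_0=0$. Otherwise $e$ stays on $[0,t_0]$ in one of the closed quadrants $\{e_1,e_2\geq0\}$ and $\{e_1,e_2\leq0\}$. In the first, all nodes move up and $m\sigma(v_m)\leq Y_2\leq m/2$, so $v_m$ stays in $[-K,K]$. In the second, all nodes move down and $m\sigma(v_1)\geq Y_2>0$, so $v_1$ stays in $[-K,K]$. Either way, one node moves monotonically within $[-K,K]$, at speed at least $\frac12\exp(-2K)(|e_1|+|e_2|)$. Therefore
\[
\int_0^{t_0}(|e_1|+|e_2|)\,dt\leq4K\exp(2K).
\]
By \eqref{Equation: zeta}, $|\zeta(v_r(t_0))|\leq\zeta(K)+8K\exp(2K)\leq\zeta(3K)$ for every $r$, as $K$ is large.

Let $\Phi_t$ be the flow of the scalar equation $\dot v=X_t(v)$. We have $|\gamma_i''|\leq2\gamma_i'$, so $|X_t'|\leq2|X_t|$ for $t\leq t_0$, and $X_t$ keeps one sign. For $v\in[v_m(0),v_1(0)]$ it follows that
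\[
\ln\Phi_{t_0}'(v)=\int_0^{t_0}X_t'(\Phi_t(v))\,dt\geq-2|\Phi_{t_0}(v)-v|\geq-8K .
\]
Together with Step 1, this proves \eqref{Equation: cluster}.

{\it Step 3: the probability.} We have $\IP[\max_r|v_r(0)|>K]\leq2m\eta^{2N}\leq\eta^{2N-1}$. Outside this event, failure forces $\ell+1$ of $m$ independent standard normal variables into an interval of length $h$. By a union bound, this has probability at most $m\binom{m-1}{\ell}h^\ell\leq4^mh^\ell\leq(4^5h)^\ell$. Thus
\[
F_\eta(m)\leq(4^5h)^\ell+\eta^{2N-1}.
\]
Here $h$ does not depend on $m$. Since $\ell\geq1$ for $J=1$ and $\ell\geq2N-2$ for $J\geq2$, the proposition follows.
\end{proof}

At the width $N$ itself, failure is more likely by a power of $\eta$.

\begin{ppsn}\label{Proposition: lower}
There is $c_N>0$ such that $F_\eta(N)\geq c_N\eta^{2N-3}$ for all small $\eta$.
\end{ppsn}

\begin{proof}
Here $m=N$ and $Y=(1-\eta,1-3\eta)$. Put $\Delta:=\frac{\eta}{6N}(\eta/4)^{4/(N-1)}$, and consider initial values with
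\[
4\leq v_1\leq5,\qquad 0.01\leq(N-1)v_2\leq0.02,\qquad v_2-\Delta\leq v_r<v_2\quad(r\geq3).
\]
The probability of this event is at least a positive multiple, depending on $N$, of $\Delta^{N-2}$. Moreover
\[
(N-2)\Big(1+\frac4{N-1}\Big)=2N-3-\frac{(N-3)^2}{N-1}\leq2N-3 .
\]
So it suffices to show that all these trajectories fail.

At time zero, $1-\sigma(v_1/2)>0.013$ and $\sum_{r\geq2}\sigma(v_r/2)\leq0.01$, while $1-\sigma(v_1)<0.001$ and $\sum_{r\geq2}\sigma(v_r)>0.009$. Hence $e(0)\in Q$, and $e$ stays in $Q$. Write $Z:=G_{1,2}$ and $G:=G_{2,N}$, so that $Z(0)\geq1$ and $G(0)\leq3\Delta$. Let $[0,T)$ be the maximal interval on which $v_1>3$ and $G<\eta/N$.

On this interval $\sigma(v_2/2)-\sigma(v_r/2)\leq\eta/(4N)$ for $r\geq2$. So the inequalities $e_1>0$ and $e_2<0$ give
\begin{equation}\label{Equation: bulk}
(N-1)\sigma(v_2/2)\leq1-\sigma(v_1/2)-\frac\eta2,\qquad (N-1)\sigma(v_2)>-3\eta .
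\end{equation}
As $1-\sigma(v_1/2)\leq2\exp(-v_1)<0.1$, we obtain $|v_2|\leq0.1$. Then $R(v_2)>1.9$ and $R(v_1)<0.2$, so $\dot Z\geq\frac32|e_2|$ by \eqref{Equation: gap}. Also $Z\leq\exp(v_1)$, so $1-\sigma(v_1/2)\leq2/Z$. Combining \eqref{Equation: gap}, \eqref{Equation: phi} and \eqref{Equation: bulk},
\[
\frac{\dot G}{G}\leq3|e_2|\,\sigma(v_2/2)_+\leq\frac{2\dot Z}{N-1}\Big(\frac2Z-\frac\eta2\Big)_+\leq\frac4{N-1}\,\frac{\dot Z}{Z}\,\mathbf 1_{\{Z<4/\eta\}} .
\]
Since $Z$ increases, integration yields $G(t)\leq3\Delta(4/\eta)^{4/(N-1)}=\eta/(2N)$. For the same reason $\zeta(v_1(t))\geq\zeta(4)-2\zeta(0.1)>\zeta(3.5)$. Neither condition defining $T$ can therefore break down, and $T=\infty$.

By \eqref{Equation: bulk}, at all times
\[
\sum_r\psi(v_r)\leq\sigma(v_1/2)+(N-1)\sigma(v_2/2)_+\leq1 .
\]
As $2Y_1-Y_2=1+\eta$, identity \eqref{Equation: psi} gives $2e_1-e_2\geq\eta$ for all $t$. The trajectory fails.
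\end{proof}

\subsection{A dataset with a reversed threshold}\label{Subsection: reversed}
The failures of the previous subsection are rare events. We now show that two points can also produce failure with probability close to one.

\begin{ppsn}\label{Proposition: reversed}
Let $N\geq4$, and let $\cld^\varepsilon$ be the dataset with inputs $\varepsilon/2,\varepsilon$ and responses $y=(2,-1)/(5\sqrt{N+0.9})$. For each fixed $m\geq4$,
\[
\lim_{\varepsilon\to0}P_m(\cld^\varepsilon)=\begin{cases}1&\text{if }m\leq N,\\0&\text{if }m>N.\end{cases}
\]
For every $m>N$ and every $\varepsilon>0$ there are weights with zero loss.
\end{ppsn}

\begin{proof}
Here $Y=\frac\Lambda5(2,-1)\in Q$, where $\Lambda:=\sqrt{m/(N+0.9)}=2Y_1-Y_2$. The function
\[
\langle Y,\gamma'(v)\rangle=\tfrac\Lambda5\big(\sigma'(v/2)-\sigma'(v)\big)
\]
is positive for $v\neq0$ and is $O(v^2)$. The initial value is $v(0)=\varepsilon g$, with $g$ standard normal in $\IR^m$. Fix $g$ with distinct entries. We show that, for all small $\varepsilon$, the trajectory fails if and only if $m>N$. The limit then follows by dominated convergence. For small $\varepsilon$ we have $e(0)\in Q$, so $e$ stays in $Q$. Write $Z:=G_{1,2}$ and $G:=G_{2,m}$.

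{\it Step 1: centering.} The origin is an equilibrium of \eqref{Equation: flow}, with linearization $\dot v_r=-\frac54\sum_{i}v_i$. The linear flow preserves differences between nodes and takes $g$ towards its centered version. A centered vector with $m\geq3$ distinct entries satisfies
\begin{equation}\label{Equation: centered}
v_m<0<v_1+v_2 .
\end{equation}
So there is a time $t_1$, independent of $\varepsilon$, at which for small $\varepsilon$ the inequalities \eqref{Equation: centered} hold, and $G$ and $Z$ are both of exact order $\varepsilon$. The inequalities persist. Indeed, if $v_m=0$, then all other nodes are positive and $X_t(0)<0$. If $v_1=-v_2$, then $\sum_r\gamma(v_r)$ has negative coordinates and $X_t(v_1)=X_t(v_2)>0$. By \eqref{Equation: gap}, $Z$ increases for $t\geq t_1$.

It follows that case (B) of Theorem \ref{Theorem: limits} cannot occur with $j=0$. In that case $e^*=Y+k\gamma(b)$, and $\langle e^*,\gamma'(b)\rangle=0$ forces $b=0$. All nodes would tend to $0$, whereas $Z$ increases.

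{\it Step 2: a single node separates.} Choose $z_0>0$, depending only on $m$ and $N$, such that $\frac12\leq\varphi''\leq1$ on $[-z_0,z_0]$, and $\|e\|\geq\|Y\|/2$ whenever all $|\zeta(v_r)|\leq z_0$. By \eqref{Equation: centered}, $|\zeta(v_r)|\leq G+Z$ for all $r$. If $G+Z$ stayed below $z_0$, the trajectory would fail with all nodes bounded, which Step 1 excludes. Let $t_2>t_1$ be the first time after $t_1$ at which $G+Z=z_0$.

By \eqref{Equation: gap}, $\dot Z/Z$ and $\dot G/G$ are $|e_2|$ times the slopes of two adjacent chords of $\varphi$. On $[t_1,t_2]$ the bounds on $\varphi''$ give
\[
\frac{\dot Z}Z-\frac{\dot G}G\geq\frac14|e_2|(G+Z),\qquad\frac{\dot Z}Z\leq|e_2|(G+Z).
\]
So $\dot G/G\leq\frac34\dot Z/Z$, and $G(t_2)\leq G(t_1)(z_0/Z(t_1))^{3/4}=O(\varepsilon^{1/4})$. In particular $Z\geq z_0/2$ for $t\geq t_2$.

{\it Step 3: no other node follows it.} Fix a small $\theta>0$, depending only on $m$ and $N$, with $m\psi(\theta)<|\Lambda-1|$. We claim that for small $\varepsilon$
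\[
v_2<\theta\quad\text{and}\quad G<3\zeta(\theta)\qquad(t\geq t_2).
\]
Both hold at $t_2$, since $\zeta(v_2)<G=O(\varepsilon^{1/4})$. Consider the first time at which one of them becomes an equality. If $G=3\zeta(\theta)$, then $v_m<-\theta\leq-v_2$, so $\dot G<0$, which is impossible. If $v_2=\theta$, then $v_2,\dots,v_m$ are $O(\theta)$ and $\zeta(v_1)\geq z_0/2$. Thus $\dot v_2=-\langle\gamma(v_1),\gamma'(\theta)\rangle+O(\theta)<0$, provided $\theta$ was chosen small enough. This is again impossible.

{\it Step 4: the outcome.} If $m>N$, then $\Lambda>1$, and \eqref{Equation: psi} gives $2e_1-e_2\geq\Lambda-1-m\psi(\theta)>0$ for $t\geq t_2$. The trajectory fails.

Let $m\leq N$, so that $\Lambda<1$, and suppose that the trajectory fails. At most one node tends to $+\infty$. Case (A) would give $Y_1\leq2-m<0$, so case (B) holds with $j=1$. By \eqref{Equation: limit},
\[
\Lambda=2e_1^*-e_2^*+1-k\psi(b),\qquad\text{hence}\qquad k\psi(b)>1-\Lambda .
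\]
By the choice of $\theta$ we must have $b>\theta$. So $v_2\to-b$ and $k=m-1\geq3$. The second coordinate of \eqref{Equation: limit} gives $k\sigma(b)=1+\Lambda/5+e_2^*<1.2$. Thus $s:=\sigma(b/2)\leq\sigma(b)<0.4$, and $s=\frac12(1+s^2)\sigma(b)\leq0.58\,\sigma(b)$. Consequently, for $m\geq4$,
\[
k\psi(b)=ks^2\sigma(b)<\frac{0.6}{(m-1)^2}<\frac{0.45}{m+0.9}\leq1-\sqrt{\frac m{m+0.9}}\leq1-\Lambda .
\]
This contradiction shows that $e(t)\to0$.

{\it Step 5: zero loss is attainable.} Let $m>N$ and $\chi(v):=\frac12\sigma(v/2)+\sigma(v)$. We have $e=0$ exactly when $\sum_r\chi(v_r)=0$ and $\sum_r\psi(v_r)=\Lambda$. Place $i:=\lfloor2m/5\rfloor$ nodes at a point $v\geq0$ and the others at $-u$, where $(m-i)\chi(u)=i\chi(v)$. Since $\chi<\frac32$ and $m-i\geq\frac32i$, this defines $u\geq0$ continuously, with $\chi(u)<1$. Then $\sigma(u/2)<\frac12$ and $\psi(u)\leq\frac14\chi(u)$. The sum $\sum_r\psi(v_r)$ vanishes at $v=0$ and is at least $i(\psi(v)-\frac14\chi(v))$, which tends to $5i/8$ as $v\to\infty$. For $m\geq5$ we have $5i/8>\sqrt{m/4.9}\geq\Lambda$, so the sum takes the value $\Lambda$.
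\end{proof}

\subsection{Convergence of the gradient flow as a function of the width}
We can now assemble the main result.

\begin{thm}\label{Theorem: main}
Consider the tanh network and the gradient flow of Subsection \ref{Subsection: setup}, and let $0<\delta<1$.
\begin{itemize}
\item[(a)] For every admissible dataset $\cld$ we have $P_m(\cld)\to1$ as $m\to\infty$.
\item[(b)] Conversely, let $(p_m)_{m\geq4}$ be any sequence in $[0,1]$ with $p_m\to1$. There is an admissible dataset $\cld$ such that $|P_m(\cld)-p_m|\leq\delta$ for all $m\geq4$. Moreover $P_2(\cld)=P_3(\cld)=1$, and $\inf_WL(W)=0$ at every width $m\geq2$.
\item[(c)] For any integers $4\leq N<M$ there is an admissible dataset $\cld$ with $n=2$ and $d=1$ such that $P_m(\cld)\geq1-\delta$ for $4\leq m\leq N$ and $P_m(\cld)\leq\delta$ for $N<m\leq M$, although weights with zero loss exist at every width $m>N$.
\end{itemize}
\end{thm}

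\begin{proof}
Part (a) follows from Lemma \ref{Lemma: wide}, and part (c) from Proposition \ref{Proposition: reversed} with $\varepsilon$ small.

For (b), choose $M\geq4$ such that $p_m\geq1-\delta/2$ for $m>M$. Fix $N\in\{4,\dots,M\}$. By Propositions \ref{Proposition: upper} and \ref{Proposition: lower} there is $\eta=\eta_N$ such that $F_\eta(2)=F_\eta(3)=0$ and
\[
0<F_\eta(N)\leq\frac\delta4,\qquad\sup_{m\geq2,\ m\neq N}\frac{F_\eta(m)}{F_\eta(N)}\leq\frac{\delta}{2M(1+\ln(4/\delta))}.
\]
Let $k_N$ be the least positive integer with $(1-F_\eta(N))^{k_N}\leq\max(p_N,\delta/4)$. Then $(1-F_\eta(N))^{k_N-1}\geq\max(p_N,\delta/4)$, and therefore
\[
\big|(1-F_\eta(N))^{k_N}-p_N\big|\leq\frac\delta4,\qquad k_NF_\eta(N)\leq1+\ln\frac4\delta .
\]
Let $\cld_N$ be the direct sum of $k_N$ copies of $\cld_{N,\eta}$. By Lemma \ref{Lemma: sum},
\[
|P_N(\cld_N)-p_N|\leq\frac\delta4,\qquad P_m(\cld_N)\geq1-k_NF_\eta(m)\geq1-\frac\delta{2M}\quad(m\geq2,\ m\neq N).
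\]
Finally let $\cld:=\bigoplus_{N=4}^M\cld_N$, so that $P_m(\cld)=\prod_NP_m(\cld_N)$. The product of the factors with $N\neq m$ lies in $[1-\delta/2,1]$. This gives $|P_m(\cld)-p_m|\leq\delta$ both for $4\leq m\leq M$ and for $m>M$. All factors equal one for $m=2,3$. All factors are positive for every $m\geq2$, so some trajectory succeeds and $\inf_WL(W)=0$.
\end{proof}

\begin{rmrk}
The datasets in (b) have $n=2d$, and $d$ is in general very large, because they amplify rare events. In both (b) and (c) the inputs come in parallel pairs of unequal norm, as the hypotheses of \cite{DG} allow. The proofs use the saturation of $\tanh$ and the fixed output weights. We make no claim for inputs of unit norm, for networks with biases or a trained output layer, or for a fixed positive step size.
\end{rmrk}

\section{Appendix}\label{Appendix}

\begin{proof}[Proof of Lemma \ref{Lemma: wide}]
Let $A(W)$ be the $n\times md$ Jacobian matrix of the outputs $(f(W,x_i))_i$, let $u:=(y_i-f(W,x_i))_i$, and put $\kappa:=\sqrt{\lambda_0}/4$. At time zero, each entry of $AA^T$ is an average of $m$ independent variables in $[-1,1]$, whose mean is the corresponding entry of $H^\infty$. Each $f(W(0),x_i)/\sqrt m$ is an average of $m$ independent centered variables in $[-1,1]$, and $|y_i|\leq1$. By Hoeffding's inequality there are $c,C>0$, depending only on $n$ and $\lambda_0$, such that with probability at least $1-Ce^{-cm}$
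\[
\lambda_{\min}(AA^T)\geq4\kappa^2\quad\text{and}\quad\|u\|<\kappa^2\sqrt{m/n}\qquad\text{at time zero}.
\]
Small values of $m$ are covered by enlarging $C$. Assume that both inequalities hold.

Since $|\sigma''|\leq1$, we have $\|A(W)-A(W')\|\leq\sqrt{n/m}\,\|W-W'\|$. Hence $\|A^Tu\|\geq\kappa\|u\|$ in the ball of radius $\kappa\sqrt{m/n}$ around $W(0)$. While the trajectory is in this ball and $u\neq0$,
\[
\frac d{dt}\|u\|=-\frac{\|A^Tu\|^2}{\|u\|}\leq-\kappa\|\dot W\|\leq-\kappa^2\|u\| ,
\]
where we used $\dot W=A^Tu$. The first inequality bounds the length of the trajectory by $\|u(0)\|/\kappa$, which is less than the radius. So the trajectory never leaves the ball, and the second inequality gives $u(t)\to0$.
\end{proof}

\end{document}
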